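# A short proof of universality for the distributed mean reversion strategy in its Gaussian market model

Claude

*Autonomous unpublished manuscript*

**Keywords:** Online portfolio; Universal strategy; Short selling; Distributed optimization

## Abstract

Zhong, Xu, Li and Zhong (2024) state, under five assumptions, that each trading machine of their distributed mean reversion strategy is universal. We give a short proof that uses only their first assumption, read as saying that relative prices are Gaussian with mean one given the past. The conclusion holds almost surely on runs with positive prices, positive wealth and a finite benchmark. The proof also shows that volatility dies out on such runs, so we treat two other settings, both with bounded gradients. Universality holds in i.i.d. markets with an interior log-optimal portfolio, for all the original step sizes. Its one-sided form holds in arbitrary markets if the portfolios stay bounded and the steps $\alpha_k$ decrease to zero with $k\alpha_k\to\infty$. An example shows that this last condition cannot be dropped. None of the proofs needs a connected network.

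## 1. Introduction

Online portfolio selection is the problem of redistributing wealth among assets, period after period, without knowing future prices. The usual benchmark is the best constant rebalanced portfolio (BCRP), which is chosen in hindsight. A strategy that attains its asymptotic growth rate is called universal (Cover, 1991).

Zhong et al. (2024), hereafter ZXLZ, proposed the distributed mean reversion (DMR) strategy. Several trading machines average their portfolios over a stock correlation network and then take a gradient step, with short positions permitted. The main result of ZXLZ, their Theorem 4.3, states that every machine is universal. Their argument passes through a feasibility theorem and a theorem on convergence of the portfolios, the latter proved in a supplement.

This raises three questions: (1) which assumptions the result needs; (2) whether the network has to be analyzed; and (3) what remains true outside their market model. We answer them as follows.

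(1) Theorem 4.1 below gives the full two-sided conclusion of ZXLZ from their Gaussian assumption alone, almost surely on the runs where the statement makes sense. A Gaussian return with mean one can stay positive forever only if its variance tends to zero. The machines and the BCRP then all have growth rate zero.

(2) That argument says nothing about the quality of the update rule, so we also analyze the rule itself. When gradients are bounded, one application of Jensen's inequality removes the network. This gives universality in i.i.d. markets with an interior optimum (Theorem 4.2). It also gives the one-sided bound in arbitrary markets, for bounded portfolios and slowly decreasing steps (Theorem 4.3).

(3) Some restriction on the market or the steps is necessary. Without the Gaussian assumption, the theorem of ZXLZ fails for the step size $1/(k+1000)$ used in their experiments (Proposition 4.1).

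Section 2 fixes notation, and Section 3 reviews earlier work. Section 4 contains the model and all proofs. Section 5 concludes.

## 2. Preliminaries

There are $m$ stocks, and $x(k)\in\mathbb R^m$ is the vector of relative prices in period $k\ge1$. We write $\mathbf 1$ for the all-ones vector and $\|\cdot\|$ for the Euclidean norm. The portfolios with and without short selling form the sets

$$\Delta^2=\{b:b^\top\mathbf 1=1\},\qquad \Delta^1=\{b\in\Delta^2:b\ge0\}.$$

ZXLZ use both sets when discussing the benchmark, so we let $U$ be either one. The BCRP wealth is

$$S_T^*=\sup\Big\{\prod_{k\le T}u^\top x(k):\ u\in U,\ u^\top x(k)>0\text{ for all }k\le T\Big\}.\tag{1}$$

A strategy $b(k)$ has wealth $S_T=\prod_{k\le T}b(k)^\top x(k)$. Following ZXLZ, we call it *universal* if

$$\frac1T\big(\ln S_T^*-\ln S_T\big)\to0.\tag{2}$$

We say it has *no regret* if the upper limit of this expression is at most zero.

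Let $\mathcal F_k$ be the information available at the end of period $k$. We use two textbook facts (Williams, 1991, Chapter 12).

**(M1) Conditional Borel–Cantelli lemma.** Let $E_k\in\mathcal F_k$. Almost surely, if only finitely many $E_k$ occur, then $\sum_k\mathbb P(E_k\mid\mathcal F_{k-1})<\infty$.

**(M2) Martingale convergence.** Let $\xi_k$ be $\mathcal F_k$-measurable, with mean zero and finite variance $w_k$ given $\mathcal F_{k-1}$. Then $\sum_k\xi_k$ converges almost surely on $\{\sum_k w_k<\infty\}$. Applying this to $\xi_k/k$ and using Kronecker's lemma gives $\sum_{k\le T}\xi_k=o(T)$ almost surely on $\{\sup_k w_k<\infty\}$.

## 3. Literature review and related work

### 3.1. Online portfolio strategies

Cover (1991) obtained a universal strategy by averaging constant portfolios, and Helmbold et al. (1998) used multiplicative gradient updates. With one machine, DMR is the online gradient method of Zinkevich (2003), whose telescoping argument we use in Theorem 4.3.

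The optimality condition in Theorem 4.2 is classical in log-optimal investment (Algoet & Cover, 1988). The convergence step there follows Robbins and Siegmund (1971). It is also well known that overly small steps cause large regret (see, e.g., Streeter & McMahan, 2010), and Proposition 4.1 adapts this idea to portfolios.

### 3.2. Distributed optimization

The DMR update has the form studied by Ram et al. (2010) for fixed objectives. Yan et al. (2013) proved regret bounds for an online version, and Yuan et al. (2026) give a recent account. These are the closest analyses we know, and we take from them the sum of squared distances as a potential. They control disagreement between agents through geometric convergence of products of weight matrices. This requires connectivity and quantitative control of the weights.

In DMR, all machines see the same smooth loss, which lets us omit that step. Vogels et al. (2022) have already shown, for stochastic optimization, that a shared objective reduces the need for global consensus. The convexity used in Lemma 4.2 is a standard way of expressing smoothness (Bauschke et al., 2017).

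We know of no other proof of the ZXLZ theorem itself. We use none of their results and have not consulted their supplement.

## 4. Model setup

### 4.1. The strategy and its assumptions

There are $n$ machines, with $\mathcal F_0$-measurable initial portfolios $b_i(1)\in\Delta^2$. In period $k$, the stock network supplies an $\mathcal F_k$-measurable doubly stochastic matrix $(a_{ij}(k))$. Given deterministic steps $\alpha_k\ge0$, put $\beta_k=\alpha_k/n$. The update is

$$v_i(k)=\sum_j a_{ij}(k)b_j(k),\qquad b_i(k+1)=P\Big[v_i(k)+\beta_k\frac{x(k)}{v_i(k)^\top x(k)}\Big].\tag{3}$$

Here $P$ is the Euclidean projection onto $\Delta^2$, and the fraction is read as zero if its denominator vanishes. Note that $b_i(k)$ is $\mathcal F_{k-1}$-measurable.

DMR holds the average $\bar b(k)=\frac1n\sum_i b_i(k)$. (ZXLZ start it at the uniform portfolio, which changes one factor of its wealth and no limit.) We write $S_T^i$ for the wealth of machine $i$ and $\bar S_T$ for that of DMR.

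Call a run *admissible* if:

- all relative prices are positive;
- all returns $b_i(k)^\top x(k)$ are positive;
- $S_T^*$ is finite for all large $T$.

These conditions say only that prices are positive and that the logarithms in (2) are finite. They are implicit in the statement of ZXLZ. Each theorem below specifies which of the following assumptions it needs.

**Assumption 4.1.** Given $\mathcal F_{k-1}$, the vector $x(k)$ has law $N(\mathbf 1,\Sigma_k)$, where $\Sigma_k$ may be singular.

This is Assumption 4.1 of ZXLZ, who build $\Sigma_k$ from the covariance of a window of prices. Since $\Sigma_k$ is a parameter of the law of $x(k)$, we read it as fixed before $x(k)$ is drawn. Its form plays no role.

**Assumption 4.2.** $\sum_k\alpha_k=\infty$ and $\sum_k\alpha_k^2<\infty$.

**Assumption 4.3.** There is a finite $L$, which may depend on the run, such that $\|x(k)\|\le L\,b_i(k)^\top x(k)$ for all $i$ and $k$.

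These are their Assumption 4.2 and the gradient bound accompanying their Assumption 4.4. We require the latter only at the portfolios actually held.

### 4.2. Convergence analysis in the Gaussian model

We first show that the benchmark may be taken bounded. This is immediate unless the benchmark can sell short.

**Lemma 4.1.** *On an admissible run there is a finite $R$ such that, for all large $T$, the supremum in (1) may be restricted to $\|u\|\le R$.*

**Proof.** For $U=\Delta^1$, take $R=1$. For $U=\Delta^2$, let $W$ be the span of $\mathbf 1,x(1),x(2),\dots$. Choose $T_0$ such that $\mathbf 1,x(1),\dots,x(T_0)$ span $W$ and $S_{T_0}^*<\infty$. Orthogonal projection onto $W$ changes neither $u^\top\mathbf 1$ nor any return. For $T\ge T_0$, we may therefore restrict $u$ to the polyhedron

$$\{u\in W\cap\Delta^2:\ u^\top x(k)\ge0\text{ for }k\le T_0\}.$$

If this were unbounded, there would be a nonzero $d\in W$ with $d^\top\mathbf 1=0$ and $d^\top x(k)\ge0$ for $k\le T_0$. By the choice of $T_0$, one of these inequalities is strict. The wealth of $\mathbf 1/m+td$ at time $T_0$ would then tend to infinity with $t$, a contradiction. ∎

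We now prove the main theorem of ZXLZ.

**Theorem 4.1.** *Under Assumption 4.1, every machine and DMR are universal, almost surely on admissible runs. This holds for any steps, matrices and initial portfolios.*

**Proof.** Let $r_k$ be the return in period $k$ of a fixed machine, of DMR, or of a fixed stock. In each case the portfolio is $\mathcal F_{k-1}$-measurable and its entries sum to one. Hence, given $\mathcal F_{k-1}$, the return $r_k$ has a law $N(1,\sigma_k^2)$.

On an admissible run the event $r_k\le0$ never occurs, so (M1) gives $\mathbb P(r_k\le0\mid\mathcal F_{k-1})\to0$. This probability is positive and increasing in $\sigma_k>0$. Therefore $\sigma_k\to0$.

Put $h(r)=|r-1|+|\ln r|$ for $r>0$, and $h(r)=0$ otherwise. On $[1/2,\infty)$ we have $h(r)\le3|r-1|$. On $(0,1/2)$ the $N(1,\sigma^2)$ density is at most $\sigma^{-1}e^{-1/(8\sigma^2)}\le8\sigma$. Thus

$$\mathbb E[h(r_k)^2\mid\mathcal F_{k-1}]\le9\sigma_k^2+8\sigma_k\int_0^{1/2}h(r)^2\,dr\to0.$$

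The conditional mean and variance of $h(r_k)$ both tend to zero, so (M2) yields

$$\sum_{k\le T}\big(|r_k-1|+|\ln r_k|\big)=o(T).\tag{4}$$

In particular, $\ln S_T^i$ and $\ln\bar S_T$ are $o(T)$.

The benchmark does at least as well as the first stock. Also, $\ln u^\top x\le u^\top(x-\mathbf 1)$. By Lemma 4.1, for large $T$,

$$\sum_{k\le T}\ln x_1(k)\le\ln S_T^*\le R\sum_{l=1}^m\sum_{k\le T}|x_l(k)-1|.$$

Both bounds are $o(T)$ by (4) for the individual stocks. This proves (2). ∎

### 4.3. Convergence analysis without the Gaussian assumption

When volatility persists, the update rule matters. We first prove a one-step inequality and then apply it to i.i.d. markets and to arbitrary markets. Finally, we show that the step condition for arbitrary markets is necessary. Write

$$\Phi_k(u)=\sum_j\|b_j(k)-u\|^2.$$

**Lemma 4.2.** *Consider an admissible run satisfying Assumption 4.3. If $\beta_kL^2\le1$, $u\in\Delta^2$ and $u^\top x(k)>0$, then*

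$$\Phi_{k+1}(u)\le\Phi_k(u)+2\beta_k\sum_j\ln\frac{b_j(k)^\top x(k)}{u^\top x(k)}+nL^2\beta_k^2.\tag{5}$$

**Proof.** Drop the index $k$. The half-space $\{b:\|x\|\le L\,b^\top x\}$ contains every $b_j$, hence every $v_i$. On it, the function

$$H(b)=\|b-u\|^2+2\beta\ln\frac{b^\top x}{u^\top x}$$

is convex, because its Hessian is $2I-2\beta xx^\top/(b^\top x)^2\succeq2(1-\beta L^2)I$. Projection does not increase the distance to $u$. Using $1-1/t\le\ln t$ and then Jensen's inequality, we get

$$\begin{aligned}\|b_i(k+1)-u\|^2&\le\|v_i-u\|^2+2\beta\Big(1-\frac{u^\top x}{v_i^\top x}\Big)+L^2\beta^2\\&\le H(v_i)+L^2\beta^2\le\sum_j a_{ij}H(b_j)+L^2\beta^2.\end{aligned}$$

Sum over $i$ and use $\sum_i a_{ij}=1$. ∎

**Theorem 4.2.** *Let the $x(k)$ be identically distributed, each independent of $\mathcal F_{k-1}$, and let Assumption 4.2 hold. Suppose that a fixed $b^*\in U$ has positive returns almost surely and that*

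$$y(k)=\frac{x(k)}{b^{*\top}x(k)}-\mathbf 1$$

*is bounded with mean zero. Then every machine and DMR are universal, almost surely on admissible runs satisfying Assumption 4.3.*

The mean-zero condition is the first-order condition for $b^*$ to maximize $\mathbb E\ln b^\top x(1)$ on $\Delta^2$. Together with boundedness, it is what we mean by an interior optimum.

**Proof.** We first remove redundant directions. Let $N$ be the space of vectors $d$ with $d^\top\mathbf 1=0$ and $d^\top x(1)=0$ almost surely. Adding elements of $N$ to the initial portfolios, with the matrices unchanged, affects no return. We may therefore take $e_j(k)=b_j(k)-b^*$ orthogonal to $N$ at $k=1$. This persists, since (3) only averages and adds multiples of $x(k)$ and $\mathbf 1$.

Put $z_{jk}=e_j(k)^\top y(k)$. The form $e\mapsto\mathbb E(e^\top y(1))^2$ is positive definite on the vectors orthogonal to $N$ and $\mathbf 1$. So, for some $\lambda>0$,

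$$\mathbb E[z_{jk}\mid\mathcal F_{k-1}]=0,\qquad q_{jk}:=\mathbb E[z_{jk}^2\mid\mathcal F_{k-1}]\ge\lambda\|e_j(k)\|^2.$$

Write $\Phi_k=\Phi_k(b^*)$. For large $k$, inequality (5) applies with $u=b^*$, and its logarithms equal $\ln(1+z_{jk})\le z_{jk}$. Hence

$$\ln(1+\Phi_{k+1})-\ln(1+\Phi_k)\le\frac{2\beta_k\sum_j z_{jk}}{1+\Phi_k}+nL^2\beta_k^2.$$

The fraction has conditional mean zero and is $O(\beta_k)$. By (M2), the right-hand sides form a convergent series, so $\Phi_k$ is bounded.

The $z_{jk}$ are then bounded too. Thus $\ln(1+z_{jk})\le z_{jk}-cz_{jk}^2$ for some $c>0$ depending on the run. Now (5) gives, for large $k$,

$$\Phi_{k+1}\le\Phi_k-2c\lambda\beta_k\Phi_k+\xi_k,$$

where

$$\xi_k=2\beta_k\sum_j z_{jk}-2c\beta_k\sum_j(z_{jk}^2-q_{jk})+nL^2\beta_k^2.$$

The series $\sum_k\xi_k$ converges, by (M2) applied to $\beta_kz_{jk}$ and to $\beta_k(z_{jk}^2-q_{jk})$. The bounded sequence $\Phi_k-\sum_{t<k}\xi_t$ eventually decreases by at least $2c\lambda\beta_k\Phi_k$ at each step. So $\Phi_k$ converges and $\sum_k\beta_k\Phi_k<\infty$. Since $\sum_k\beta_k=\infty$, the limit is zero.

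Consequently $z_{jk}\to0$, and the log-wealth of each machine and of DMR is within $o(T)$ of that of $b^*$. Finally, $\ln(u^\top x(k)/b^{*\top}x(k))\le u^\top y(k)$. Lemma 4.1 and the strong law of large numbers give

$$0\le\ln S_T^*-\sum_{k\le T}\ln b^{*\top}x(k)\le R\Big\|\sum_{k\le T}y(k)\Big\|=o(T).\qquad∎$$

**Theorem 4.3.** *Let $\alpha_k$ be nonincreasing, with $\alpha_k\to0$ and $k\alpha_k\to\infty$. On every admissible run with bounded portfolios that satisfies Assumption 4.3, every machine and DMR have no regret.*

This covers $\alpha_k=(k+a)^{-q}$ with $a\ge0$ and $0<q<1$. ZXLZ also use boundedness of the portfolios in the proof of their main theorem.

**Proof.** Enlarge the $R$ of Lemma 4.1 so that it bounds all $\|b_j(k)\|$. Assumption 4.3 then implies $RL\ge1$. Choose $k_0$ with $\beta_{k_0}L^2\le1$, and let $T$ be large. We apply (5) with two choices of $u=u_k$:

- a constant portfolio allowed in (1), with norm at most $R$;
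- the average $u_k=\bar b(k)$.

In both cases $\phi_k=\Phi_k(u_k)$ lies in $[0,4nR^2]$. Moreover $\phi_{k+1}\le\Phi_{k+1}(u_k)$, in the second case because the mean minimizes the sum of squared distances. Divide (5) by $2\beta_k$ and sum, bounding each logarithm with $k<k_0$ by $\ln(RL)$. This gives

$$\sum_{k\le T}\sum_j\ln\frac{u_k^\top x(k)}{b_j(k)^\top x(k)}\le nk_0\ln(RL)+\sum_{k=k_0}^T\frac{\phi_k-\phi_{k+1}}{2\beta_k}+\frac{nL^2}{2}\sum_{k\le T}\beta_k.\tag{6}$$

By summation by parts, the middle term is at most $2nR^2/\beta_T$. So the left side is at most $o(T)$, uniformly over the choices.

The first choice yields

$$\ln S_T^*-\frac1n\sum_j\ln S_T^j\le o(T).\tag{7}$$

For the second, put $s_{jk}=\ln\big(b_j(k)^\top x(k)/\bar b(k)^\top x(k)\big)$. Since $\sum_j(e^{s_{jk}}-1)=0$, inequality (6) says that

$$\sum_{k\le T}\sum_j\big(e^{s_{jk}}-1-s_{jk}\big)\le o(T).$$

The function $e^s-1-s$ is convex, nonnegative, and zero only at $s=0$. So for every $\varepsilon>0$ there is a $K$ with $|s|\le\varepsilon+K(e^s-1-s)$ for all real $s$. It follows that $\sum_{k\le T}|s_{jk}|=o(T)$, and hence $\ln S_T^j-\ln\bar S_T=o(T)$ for every $j$. Together with (7), this proves the theorem. ∎

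The same proof applies to the long-only variant, in which $U=\Delta^1$, the machines start in $\Delta^1$, and $P$ projects onto $\Delta^1$. There, all conditions on the run hold automatically if the relative prices lie in a compact subinterval of $(0,\infty)$.

**Proposition 4.1.** *Let $\alpha_k>0$ be nonincreasing, with $\liminf_k k\alpha_k<\infty$. There is an admissible run with two stocks, one machine, and bounded relative prices, portfolios and gradients, on which*

$$\limsup_{T\to\infty}\frac1T\big(\ln S_T^*-\ln S_T^1\big)>0$$

*for either choice of $U$.*

**Proof.** Choose $c\ge1$ and times $T_l\ge4c$ with $T_l\alpha_{T_l}\le c$ and $T_{l+1}\ge2lT_l$. Block $l$ consists of the $N_l=\lfloor T_l/(4c)\rfloor$ periods starting at $T_l$. The steps in each block sum to at most $1/4$.

Write $b_1(k)=(\frac12+s_k,\frac12-s_k)$, with $s_1=0$, and let $x(k)=(1+\theta_k/2,\,1-\theta_k/2)$. The return is $1+\theta_ks_k$, and (3) becomes

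$$s_{k+1}=s_k+\frac{\alpha_k\theta_k}{2(1+\theta_ks_k)}.$$

Set $\theta_k=0$ outside the blocks. On block $l$, let $\theta_k$ be a constant $\theta\in\{-1,1\}$ with $\theta s_{T_l}\le0$. By induction, $\theta s_k$ starts each block in $[-1/4,0]$ and rises by at most $1/4$ during it. So $|s_k|\le1/4$ always, and the returns lie in $[3/4,5/4]$. The first two blocks have opposite signs, which makes $S_T^*$ finite from then on. The run is therefore admissible and has the stated bounds.

The stock favored in block $l$ returns $3/2$ in each period of that block, and at least $1/2$ in each period of an earlier block. At the last period $T$ of block $l$,

$$\ln S_T^*-\ln S_T^1\ge N_l\ln\tfrac65-2T_{l-1}\ln\tfrac52.$$

After division by $T$, the right side tends to $\ln(6/5)/(4c+1)>0$. ∎

With $\alpha_k=1/(k+1000)$, this example satisfies Assumptions 4.2–4.5 of ZXLZ, since their conditions on connectivity and initial portfolios are trivial for one machine. Every correct proof of their theorem must therefore use their Assumption 4.1.

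## 5. Conclusions

In the Gaussian model of ZXLZ, universality on admissible runs follows from the conditional Borel–Cantelli lemma and the martingale strong law. It holds because volatility vanishes on those runs. Outside that model, one convexity inequality gives the guarantees of Theorems 4.2 and 4.3 under their stated conditions, with no consensus estimate.

These results do not show that a short-selling machine stays solvent, and we have not addressed the convergence rate stated by ZXLZ. Bounding the probability of an admissible run is a natural next problem.
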